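\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\grad}{grad}

\title{Efficiency of maximum likelihood on deep Gaussian latent trees\\ in the Kesten--Stigum regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
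We consider Gaussian latent models on binary trees with $n$ leaves and arbitrary shape. We assume that edge weights and leaf variances are bounded above and below and that hidden states are uniformly reconstructible, as they are throughout the Kesten--Stigum regime. The likelihood of $k$ samples is maximized over such models. We show that the classical theory of maximum likelihood holds at logarithmic sample size. Once $k\ge\kappa\log n$, the maximizer has the correct topology, and it is the only critical point in the class with that topology. All its edge weights, and the plug-in posterior means at all hidden vertices for the observed samples, have error $O(\sqrt{\log n/k})$. If $k/\log n\to\infty$, every estimated edge weight, however deep, is asymptotically normal and attains the Cram\'er--Rao bound. The reason is that the likelihood equations themselves stop parameter errors from accumulating along the tree.
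\end{abstract}

\section{Introduction}

\paragraph{Background}
In a latent tree model, a Markov process runs on a tree and is observed only at the $n$ leaves. Following Mossel, Roch and Sly~\cite{MRS}, we distinguish two tasks.
\begin{itemize}
\item \emph{Tree Model Estimation (TME):} recover the topology and the edge weights from $k$ independent samples.
\item \emph{Hidden State Inference (HSI):} recover the states at the internal vertices.
\end{itemize}
With exact parameters, HSI is possible at every depth when all edge weights are bounded by some $g<\ln\sqrt2$. This is the Kesten--Stigum (KS) regime~\cite{KS}. For several discrete models, HSI has been used to solve TME in this regime with $O(\log n)$ samples~\cite{Mossel,DMR,Roch,MHR}.

Estimated parameters make HSI delicate, because their errors multiply along paths. On a complete binary tree of depth $h$ with equal weights, overestimating every weight by $\eta$ inflates the unbiased root estimator by $e^{\eta h}$. The best uniform accuracy available is $\eta\asymp\sqrt{\log n/k}$, so this reasoning calls for $k\gtrsim\log^3n$. Mossel, Roch and Sly designed an estimator that measures its own bias at each level, on fresh samples, and corrects it. On balanced trees in the KS regime it uses $O(\log^2n)$ samples. It returns the topology, the weights to constant tolerance, and hidden state estimates of bounded variance.

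\paragraph{Maximum likelihood}
In practice no such correction is made. One maximizes the likelihood, plugs the fitted parameters into the posterior, and reads standard errors off the Fisher information, all on the same data. Classical asymptotics justify this for a fixed tree as $k\to\infty$. They do not cover a nonconvex likelihood with $3n-3$ parameters and about $\log n$ samples.

Several partial results are known. Roch and Sly~\cite{RS} proved that maximum likelihood finds the topology from $O(\log n)$ samples for symmetric discrete models in the KS regime, with weights restricted to a lattice. Clancy, Lyu and Roch~\cite{CLR1,CLR2} treat continuous weights for the symmetric two-state model on a known tree, deep inside the KS regime. Their bounds on the estimator use at least polynomially many samples. In the same regime, Clancy, Lyu, Roch and Sly~\cite{CLRS} analyze the plug-in posterior for parameters that do not depend on the data. For Gaussian trees, Dagan, Daskalakis and Kandiros~\cite{DDK} showed that the \emph{population} likelihood has one nontrivial critical point. Their finite-sample theorem concerns a single hidden vertex and polynomially many samples.

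\paragraph{Our contributions}
We justify the standard procedure for Gaussian models throughout the KS regime, on binary trees of any shape, with the optimal order of samples. The likelihood is maximized over a bounded class of reconstructible models, and the leaf variances are among the fitted parameters. Our main result is that each estimated edge weight is asymptotically normal and efficient as soon as $k/\log n\to\infty$. This gives valid confidence intervals at every depth.

Already with $k=\kappa\log n$ samples, the topology is correct, the weights have the optimal sup-norm error, and the plug-in posterior at each hidden vertex is close to the exact one. On the true topology the likelihood has no other critical point in the class. In particular, as far as sample size is concerned, we answer the Gaussian case of both questions that close~\cite{MRS}. We make no claim about running time.

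\paragraph{Further related work}
We use the contrasts of Felsenstein~\cite{Fel}. Measuring a bias from three estimators is the idea of~\cite{MRS}; we observe that the likelihood equations do this by themselves. Bounding a statistical distance below by a combinatorial distance between trees is the strategy of~\cite{RS}. Our proof of such a bound is different, and it uses common subtrees and chains as in~\cite{AS}. The comparison with decoupled subproblems is in the spirit of leave-one-out analysis~\cite{EK,CFMW}.

\subsection{Definitions}

A tree is \emph{binary} if all degrees are $1$ or $3$. Its vertex set is $V$ and its leaf set is $L$. The other vertices are \emph{hidden}. Deleting a directed edge $u\to v$ leaves a \emph{tail side}, containing $u$, and a \emph{head side}, containing $v$.

\begin{definition}[Gaussian Latent Tree]
A \emph{model} $\theta=(T,\tau,s)$ consists of a binary tree $T$, edge weights $\tau_e>0$ and vertex scales $s_v>0$. It defines a centered Gaussian vector $(X_v)_{v\in V}$ with covariance
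\[
\Sigma_{uv}=s_us_ve^{-\tau(u,v)},
\]
where $\tau(u,v)$ is the total weight of the path from $u$ to $v$. Only $X_L$ is observed. Models that differ only in the names and scales of hidden vertices are \emph{equivalent}. A model is \emph{normalized} if its hidden scales equal $1$.
\end{definition}

The matrix $\Lambda=\Sigma^{-1}$ is supported on the diagonal and the edges. We write $\rho_e=e^{-\tau_e}$. The Kullback--Leibler divergence between the laws of $X_L$ under two models is $D(\theta\|\theta')$.

\begin{definition}[Reconstructible Models]
Let $R_{u\to v}$ be the least value of $\var[S-X_u]$ over linear functions $S$ of the leaves on the tail side with $\E[S\mid X_u]=X_u$. For $M\ge1$, let $\GG(M)$ be the set of normalized models with
\[
1/M\le\tau_e\le M,\qquad 1/M\le s_x\le M,\qquad R_{u\to v}\le M
\]
for all edges $e$, leaves $x$ and directed edges $u\to v$.
\end{definition}

The last condition says that HSI with exact parameters is possible everywhere.

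\begin{example}[KS Regime]
Suppose that $0<f\le\tau_e\le g<\ln\sqrt2$ and that the leaf scales are bounded above and below. Put $\lambda=e^{2g}/2<1$. The recursion \eqref{eq:rec} below gives $R_{u\to v}\le\lambda(1+\max_{y\neq v}R_{y\to u})$, so $R_{u\to v}\le\lambda/(1-\lambda)$. All these models therefore lie in one class $\GG(M)$, whatever their size and shape. The rooted balanced trees of~\cite{MRS} are covered too. Suppressing the root creates one edge of weight at most $2g$, and each chain of the recursion meets that edge at most once.
\end{example}

Let $X^1_L,\dots,X^k_L$ be independent samples from $\theta^*=(T^*,\tau^*,s^*)\in\GG(M)$, with $n\ge3$ leaves. Let $W=\frac1k\sum_iX_L^i(X_L^i)^\top$. Up to a constant, the negative log-likelihood per sample is
\[
\ell(\theta)=\tfrac12\tr(\Omega W)-\tfrac12\log\det\Omega,\qquad \Omega=(\Sigma_{LL})^{-1}.
\]
The \emph{maximum likelihood estimator} $\hat\theta=(\hat T,\hat\tau,\hat s)$ minimizes $\ell$ over all models in $\GG(2M)$ with leaf set $L$, of all topologies. A model is \emph{critical} if the gradient of $\ell$ in $(\tau,s)$ vanishes there.

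\subsection{Results}

Throughout, $c,C,\kappa>0$ depend only on $M$. We fix $0<\delta<1$ and set
\[
\eta=\sqrt{\log(n/\delta)/k}.
\]

\begin{theorem}[Estimation and Inference]\label{thm:main}
Let $\theta^*\in\GG(M)$ and $k\ge\kappa\log(n/\delta)$. On an event $\ecal$ of probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] The estimator $\hat\theta$ is unique and $\hat T=T^*$.
\item[(ii)] $\max_e|\hat\tau_e-\tau_e^*|+\max_x|\hat s_x-s_x^*|\le C\eta$.
\item[(iii)] For every hidden vertex $v$,
\[
\frac1k\sum_{i=1}^k\Big(\E_{\hat\theta}[X_v\mid X_L=X_L^i]-\E_{\theta^*}[X_v\mid X_L=X_L^i]\Big)^2\le C\eta^2,
\]
and the two posterior variances of $X_v$ differ by at most $C\eta$.
\end{enumerate}
\end{theorem}

Let $I$ be the Fisher information matrix of one sample at $\theta^*$, for the $3n-3$ parameters $(\tau_e,s_x)$ with $T^*$ known. The Cram\'er--Rao bound for $\tau_e$ is $V_e=(I^{-1})_{ee}$.

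\begin{theorem}[Main Result: Efficiency]\label{thm:eff}
Let $\theta^*\in\GG(M)$. Then $I$ is invertible and $c\le V_e\le C$ for every edge $e$. Let $\psi_e$ be the efficient influence function of $\tau_e$, that is, coordinate $e$ of $I^{-1}$ times the score. If $k\ge\kappa\log(n/\delta)$, then on $\ecal$
\[
\max_e\Big|\hat\tau_e-\tau_e^*-\frac1k\sum_{i=1}^k\psi_e(X_L^i)\Big|\le C\eta^2 .
\]
Moreover, for all $k\ge2$, all edges $e$ and all real $x$,
\[
\Big|\PP\Big[\hat T=T^*,\ \sqrt{k/V_e}\,(\hat\tau_e-\tau_e^*)\le x\Big]-\Phi(x)\Big|\le C\Big(\frac{\log(nk)}k\Big)^{1/3},
\]
where $\Phi$ is the standard normal distribution function. The same bound holds with $V_e$ evaluated at $\hat\theta$.
\end{theorem}

The function $\psi_e$ is an explicit quadratic form in at most four linear statistics; see \eqref{eq:psi} and \eqref{eq:psileaf}.

\begin{theorem}[Likelihood Landscape]\label{thm:em}
In the setting of Theorem~\ref{thm:main}, on $\ecal$, the only critical model in $\GG(2M)$ with topology $T^*$ is $\hat\theta$. For every $\theta\in\GG(2M)$ with topology $T^*$, the result $\theta_+$ of one unconstrained EM step from $\theta$ satisfies
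\[
\ell(\theta)-\ell(\theta_+)\ge c\,\big(\ell(\theta)-\ell(\hat\theta)\big).
\]
\end{theorem}

Thus EM progresses at a linear rate independent of the tree for as long as its iterates, once normalized, remain in $\GG(2M)$. We do not prove that they remain there.

\begin{remark}[Optimality]
Changing one weight by $t$ costs divergence $O(t^2)$, and a nearest-neighbor interchange costs $O(1)$, even if all vertices are observed. There are order $n$ changes of each kind. By Fano's inequality, the sample size $\log n$ in (i) and the rate $\sqrt{\log n/k}$ in (ii) are optimal up to constants. Reconstructibility cannot be dropped: for $g>\ln\sqrt2$, polynomially many samples are needed~\cite[Theorem~2]{MRS}.
\end{remark}

\begin{remark}[Smaller Parameter Sets]
The estimator $\hat\theta$ also maximizes the likelihood over any subset of $\GG(2M)$ that contains it. By (ii), this applies to a box of KS parameters whose boundary is at distance at least $C\eta$ from $\theta^*$.
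\end{remark}

\subsection{Proof Overview}

\paragraph{The likelihood equations remove the bias}
A hidden vertex $v$ receives three estimates $m_1,m_2,m_3$ of $X_v$, one from each direction. With inexact parameters, $m_i$ is $a_iX_v$ plus noise, and $a_i$ may be far from $1$. At a critical point, the three empirical cross moments of the $m_i$ equal $1$ exactly. If the noise vectors are nearly orthogonal, this forces $a_ia_j\approx1$ for all pairs, and so $a_i\approx1$. The argument is local, so nothing accumulates with depth.

\paragraph{Orthogonality despite overfitting}
Each $m_i$ depends on order $n$ parameters fitted to the same few samples, so near-orthogonality is not automatic. We reveal $X_v$ and fit the three branches separately. Each such fit commutes with rotations of the sample space $\mathbb R^k$. Hence its noise points in a uniformly random direction orthogonal to $X_v$, however much it overfits.

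\paragraph{Stability}
We then compare the separate fits with the joint fit. The tool is a deterministic inequality, $\|\Lambda-\Lambda'\|_F^2\le C\,D(\theta\|\theta')$, valid after renaming and rescaling hidden vertices. It implies that a critical point whose residual moments are \emph{entrywise} small is the global optimum. We construct such a point by gluing subtrees from the leaves up.

\paragraph{Efficiency}
The likelihood equations at the two ends of an edge determine its weight from the four incoming estimates. To first order, errors in all other parameters only rescale the cross moments of these estimates, and the scale factors cancel.

\section{Messages and Likelihood Equations}\label{sec:prelim}

A model is \emph{bounded} if it is equivalent to a member of $\GG(2M)$ and its hidden scales lie in $[c,C]$.

\subsection{Messages}

For a directed edge $u\to v$, write $X_u=bX_v+\sigma\xi$, with $\xi$ standard normal and independent of the head side. Let $S=S_{u\to v}$ be the estimator attaining $R=R_{u\to v}$. The \emph{message} and its noise variance are
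\[
m_{u\to v}=S/b,\qquad N_{u\to v}=(\sigma^2+R)/b^2 .
\]
If $u$ is a leaf, then $S=X_u$ and $R=0$. Otherwise, let $m_1,m_2$ be the messages into $u$ from its other two neighbors. Then
\begin{equation}\label{eq:rec}
S=w_1m_1+w_2m_2,\qquad \frac1R=\frac1{N_1}+\frac1{N_2},\qquad w_i=\frac R{N_i}.
\end{equation}
In particular, messages are nonnegative combinations of the leaves. We use three standard facts about Gaussian conditioning (cf.~\cite{Fel}).
\begin{itemize}
\item As a function of $X_v$, the likelihood of the tail-side leaves is proportional to $e^{-(X_v-m)^2/2N}$.
\item The \emph{contrast} $m_1-m_2$ has variance $N_1+N_2$. It is independent of $S$ and the head side jointly.
\item The mean of $X_u$ given the leaves and the head side is
\begin{equation}\label{eq:beta}
\beta X_v+\mu\, m_{u\to v},\qquad \beta=\frac{bR}{R+\sigma^2},\qquad \mu=\frac{b\sigma^2}{R+\sigma^2}.
\end{equation}
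\end{itemize}
In a bounded model, $b,\sigma,N,w_i,\mu$ lie in $[c,C]$. So do $R$ and $\beta$ when $u$ is hidden, and so do the absolute values of the nonzero entries of $\Lambda$.

Let $Y_v=\E[X_v\mid X_L]$, and let $G$ be the covariance of $X_V$ given $X_L$. Thus $G$ is the inverse of the hidden block of $\Lambda$, padded with zeros. Let $\pi$ be a path of hidden vertices. The first fact gives
\begin{equation}\label{eq:path}
Y_w=\sum_{v\in\pi}\ \sum_{u\sim v,\ u\notin\pi}G_{wv}\,\frac{m_{u\to v}}{N_{u\to v}}\qquad(w\in\pi).
\end{equation}
It also gives $1/G_{vv}=s_v^{-2}+\sum_{u\sim v}1/N_{u\to v}$.

\begin{lemma}[Posterior Decay]\label{lem:green}
In a bounded model, $G$ has nonnegative entries, $\|G\|_{\rm op}\le C$, and
\[
\sum_{w:\,\dist(u,w)=j}G_{uw}^2\le C(1-c)^j\qquad\text{for all $u$ and $j$.}
\]
\end{lemma}

\begin{proof}
Root the tree at a hidden vertex $u$, and index each edge by its lower endpoint. Given the leaves, the centered hidden states satisfy $Z=BZ+\xi$. Here $B_{yp}=\beta_y$ when $p$ is the parent of $y$, and $\xi$ has independent coordinates of bounded variance. So $G_{uw}$ is $G_{uu}$ times the product of the $\beta$'s along the path. For a hidden $y\ne u$, summing over its hidden children $z$ gives
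\[
\sum_z\frac{\beta_z^2}{R_z}=\sum_z\frac1{N_z}\,\frac{R_z}{R_z+\sigma_z^2}\le\frac{1-c}{R_y}.
\]
By iteration, each column of $B^j$ has squared norm at most $C(1-c)^j$. These columns have disjoint supports, so $\|B^j\|_{\rm op}^2$ obeys the same bound. Finally $Z=\sum_jB^j\xi$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
There is a constant $t_0>0$ with the following property. Let $\theta^*\in\GG(M)$, and let $\theta$ have the same topology, with all weights and scales within $t\le t_0$ of those of $\theta^*$. Then $\theta$ is equivalent to an interior point of $\GG(2M)$, and all its $R,N,w_i,\beta,\mu,G_{vv}$ are within $Ct$ of those of $\theta^*$. Moreover $G\le\bar G$ entrywise, where $\bar G$ depends only on $\theta^*$ and $\sum_w\bar G_{uw}^2\le C$ for all $u$.
\end{lemma}

\begin{proof}
In \eqref{eq:rec}, view $\log R$ as a function of the $b_i,\sigma_i$ of the two incoming edges and of $\log R_i$ for those with a hidden tail. Its derivative in $\log R_i$ is $w_iR_i/(R_i+\sigma_i^2)$. While all arguments are within a factor $2$ of their true values, these derivatives sum to at most $1-c$, and the other derivatives are bounded. Induction on the size of the tail side gives $|\log R-\log R^*|\le Ct$. This proves the first claims. The product formula in the previous proof gives $G_{uw}\le\bar G_{uw}:=C(1+Ct_0)^{\dist(u,w)}G^*_{uw}$. Apply Lemma~\ref{lem:green} and take $t_0$ small.
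\end{proof}

\subsection{Likelihood Equations}

We identify a linear form $A$ in the states with the vector in $\mathbb R^k$ of its values on the samples. If $A$ involves hidden states, we use their true, unobserved values. Put
\[
\ip AB=\frac1k\sum_{i=1}^kA^iB^i,\qquad |A|^2=\ip AA,\qquad e_\theta(A,B)=\ip AB-\cov_\theta(A,B).
\]
The \emph{residual matrix} of $\theta$ is $E_{uv}=e_\theta(Y_u,Y_v)$. A pair $(u,v)$ is \emph{local} if $u=v$ or $u\sim v$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\theta,\theta'$ have the same leaves and the same hidden vertices, but possibly different edges. With $\Delta=\Lambda'-\Lambda$,
\begin{align}
Y'&=Y-G'\Delta Y,\label{eq:Y}\\
\ell(\theta')-\ell(\theta)&=D(\theta\|\theta')+\tfrac12\tr(\Delta E)-\tfrac12\tr(\Delta G'\Delta E).\label{eq:ell}
\end{align}
If $\theta'$ is bounded and $\varphi_u=\sum_w|(G'\Delta)_{uw}|$, then
\begin{equation}\label{eq:l1}
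\sum_u\varphi_u^2\le C\|\Delta\|_F^2,\qquad \sum_{u,w}|(\Delta G'\Delta)_{uw}|\le C\|\Delta\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=HX_L$. The matrix $H$ is determined by two conditions: its leaf block is the identity, and the hidden rows of $\Lambda H$ vanish. Hence $H'=H-G'\Delta H$, which is \eqref{eq:Y}. Also $\Omega=H^\top\Lambda H$, $\Omega'=H^\top\Lambda'H'$ and $H^\top\Lambda G'=0$. Therefore $\Omega'-\Omega=H^\top(\Delta-\Delta G'\Delta)H$. Now
\[
\ell(\theta')-\ell(\theta)=D(\theta\|\theta')+\tfrac12\tr\big((\Omega'-\Omega)(W-\Sigma_{LL})\big)
\]
and $E=H(W-\Sigma_{LL})H^\top$, which gives \eqref{eq:ell}.

Let $x_u=\sum_w|\Delta_{uw}|$. Each row of $\Delta$ has at most seven nonzero entries, so $\|x\|_2^2\le7\|\Delta\|_F^2$. The sums in \eqref{eq:l1} are at most $\|G'x\|_2^2$ and $x^\top G'x$. Apply Lemma~\ref{lem:green}.
\end{proof}

The local entries of $\Lambda$ are coordinates for the models on $T$. So \eqref{eq:ell} shows that $\theta$ is critical exactly when $E$ vanishes on local pairs. With $k=1$, it shows that the scores span the same space as the centered \emph{local products} $Y_uY_v-\E[Y_uY_v]$.

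\begin{lemma}[Triplet Equations]\label{lem:triplet}
Let $v$ be a hidden vertex of a bounded model, with incoming messages $m_1,m_2,m_3$, and let $u\sim v$. Each product $m_im_j$, and the product $S_{u\to v}S_{v\to u}$, is a combination with bounded coefficients of local products among $v$ and its neighbors. Consequently, a normalized critical model satisfies
\begin{equation}\label{eq:triplet}
\ip{m_i}{m_j}=1\quad(i\ne j),\qquad |m_i|^2=1+N_i,\qquad |X_x|=s_x\quad(x\in L).
\end{equation}
\end{lemma}

\begin{proof}
The pair $(S_{u\to v},S_{v\to u})$ is sufficient for $(X_u,X_v)$, and equals it plus independent noise of bounded variance. So it is a linear function of $(Y_u,Y_v)$ with bounded coefficients. This handles $S_{u\to v}S_{v\to u}$, the squares $m_i^2$, and the squares $S_{v\to u}^2=(w_im_i+w_jm_j)^2$. Expanding the last square gives $m_im_j$.
\end{proof}

\section{Stability}\label{sec:stab}

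This section is deterministic.

\begin{proposition}[Stability]\label{prop:stab}
Let $\theta$ be bounded, and let $\theta'\in\GG(2M)$ have the same leaves. The hidden vertices of $\theta'$ can be renamed, and rescaled by factors in $[c,C]$, so that
\[
\|\Lambda'-\Lambda\|_F^2\le C\,D(\theta\|\theta').
\]
If $T=T'$, no renaming is needed, and also $\max_{u,v}|\Sigma'_{uv}-\Sigma_{uv}|^2\le C\,D(\theta\|\theta')$.
\end{proposition}

Write $D=D(\theta\|\theta')$. The proposition follows from Lemmas~\ref{lem:local}, \ref{lem:chain} and~\ref{lem:top}.

\subsection{Comparing Parameters}

\paragraph{Setup}
Suppose that the hidden vertices of $T$ and $T'$ have been identified. A \emph{common forest} is a set $F$ of edges present in both trees, each of whose components meets at most two edges of $T'$ outside $F$. Let $\nu$ be the number of edges of $T'$ outside $F$. When $T=T'$, we take $F=T$ and $\nu=0$.

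Root $T'$ at a leaf $r$, with child $o$. Let $\bar v$ denote the sibling of $v$, with $\bar o=r$. Put $S_r=X_r$. For $v\ne r$, let $S_v$ be the best conditionally unbiased estimator of $X_v$ \emph{under $\theta'$} from the leaves reached by descending from $v$ in $F$. Let $R'_v$ be its error variance under $\theta'$.

Call $v$ \emph{regular} if all edges of $T'$ within distance $5$ of $v$ lie in $F$. At most $C\nu$ vertices are irregular. Let $w\neq r$ be within distance $2$ of a regular vertex. Either $w$ has a leaf at most two steps below it, or one of its four grandchildren has its whole subtree in $F$. In both cases $R'_w\le C$.

For regular hidden $v$ we therefore have $S_v=w_1m_1+w_2m_2$ as in \eqref{eq:rec}, with $w_i,N_i'\in[c,C]$. Let $K_v=m_1-m_2$ and $\bar e=\cov_\theta-\cov_{\theta'}$. Define the discrepancies
\begin{align*}
\chi_v&=|\bar e(K_v,K_v)|+|\bar e(K_v,S_v)|+|\bar e(K_v,S_{\bar v})|,\\
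\chi_r&=|\bar e(X_r,X_r)|+|\bar e(X_r,S_o)|+|\bar e(S_o,S_o)|,
\end{align*}
the latter if $r$ is regular. Put $\chi=0$ at the other regular leaves and $\chi=1$ at irregular vertices. Let
\[
\Xi=\sum_v\min(1,\chi_v^2).
\]
Under $\theta$, the correlation of $m_1$ and $m_2$ lies in $[0,1-c]$, because edge weights are bounded below. Hence
\begin{equation}\label{eq:varbound}
\var_\theta m_1+\var_\theta m_2\le C\var_\theta K_v .
\end{equation}

\begin{lemma}[Local Comparison]\label{lem:local}
After a bounded rescaling of the hidden vertices of $\theta'$, we have $\|\Lambda'-\Lambda\|_F^2\le C\,\Xi$. If $T=T'$, then also $D+\max_{u,v}|\Sigma'_{uv}-\Sigma_{uv}|^2\le C\,\Xi$.
\end{lemma}

\begin{proof}
We rescale $\theta$ instead; undoing this in both models changes only the constants. Moments in this proof are under $\theta$. Consider a place where all the discrepancies used below are at most $\chi$, with $\chi$ less than a small constant.

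Let $v$ be hidden. Since $m_1=S_v+w_2K_v$ and $m_2=S_v-w_1K_v$,
\begin{equation}\label{eq:two}
\var m_i-\cov(m_1,m_2)=N_i'+O(\chi),\qquad \var S_v-\cov(m_1,m_2)=R_v'+O(\chi).
\end{equation}
Put $\tilde X_v=\E[S_v\mid X_v]$, a positive multiple of $X_v$; at a leaf it equals $X_v$. We can write $m_i=\lambda_i\tilde X_v+{}$noise. The two noises are independent, with variances $\tilde N_i$, and $\lambda_i>0$, $w_1\lambda_1+w_2\lambda_2=1$.

Apply the first identity of \eqref{eq:two} at the parent of $v$, or use $\chi_r$ if $v=o$. Since covariances are nonnegative, we get $\var S_v\ge\sigma_v'^2+R_v'-O(\chi)$. The second identity now gives
\[
\lambda_1\lambda_2\var\tilde X_v=\cov(m_1,m_2)\ge\sigma_v'^2-O(\chi)\ge c .
\]
With $\lambda_i\le1/w_i$ and \eqref{eq:varbound}, this shows $\var\tilde X_v\in[c,C]$. The same holds at $\bar v$, so $\cov(\tilde X_v,S_{\bar v})\ge c$. But
\[
(\lambda_1-\lambda_2)\cov(\tilde X_v,S_{\bar v})=\cov(K_v,S_{\bar v})=O(\chi).
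\]
Hence $\lambda_i=1+O(\chi)$. By \eqref{eq:two}, $\tilde N_i=N'_i+O(\chi)$, and so
\[
\tilde R_v:=\var[S_v-\tilde X_v]=w_1^2\tilde N_1+w_2^2\tilde N_2=R_v'+O(\chi).
\]

Let $y$ be the $i$th child of $v$. The regression of $\tilde X_y$ on $\tilde X_v$ has slope and residual variance
\[
\tilde b_y=\lambda_ib_y'=b_y'+O(\chi),\qquad \tilde\sigma_y^2=b_y'^2\tilde N_i-\tilde R_y=\sigma_y'^2+O(\chi).
\]
The same estimates for $y=o$, and for $\var X_r$, follow from $\chi_r$ and the estimate of $\tilde R_o$.

Replace $X_v$ by $\tilde X_v$ at each regular hidden vertex where $\var\tilde X_v$ lies in the interval found above. Row $v$ of the precision matrix is a Lipschitz function of the regression parameters of $v$ and its children. So row $v$ of $\Lambda'-\Lambda$ is $O(\chi)$ when all discrepancies within distance $3$ of $v$ are at most a small $\chi$. It is $O(1)$ in every case. Summing squares gives the first claim.

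If $T=T'$, the divergence between the two laws of the full vector $X_V$ is a sum of conditional divergences, one for each vertex. By the same estimates it is at most $C\,\Xi$. It dominates $D$ and the divergence of each pair $(X_u,X_v)$, which gives the second claim.
\end{proof}

\begin{lemma}[Chain Rule]\label{lem:chain}
$\Xi\le C(D+\nu)$.
\end{lemma}

\begin{proof}
If $r$ is regular, reveal $(X_r,S_o)$ first, and let $t_r$ be its divergence. Then go through the regular hidden vertices by increasing depth. At $v$, reveal $(S_v,S_{\bar v})$ and then $K_v$.

Everything revealed before $K_v$ is a function of $S_v$ and of leaves not below $v$ in $T'$. Under $\theta'$, it is therefore independent of $K_v$. By the chain rule and convexity, $D\ge\sum_vt_v$. Here $t_v$ is the divergence between the two laws of $K_v$, plus the mutual information of $K_v$ and $(S_v,S_{\bar v})$ under $\theta$.

If $t_v$ is small, then $\bar e(K_v,K_v)=O(\sqrt{t_v})$, and the correlations of $K_v$ with $S_v$ and $S_{\bar v}$ under $\theta$ are $O(\sqrt{t_v})$. Suppose also that the parent of $v$ is regular and has small $t$. Then $S_v$ and $S_{\bar v}$ have bounded variances under $\theta$, by \eqref{eq:varbound} or, for $v=o$, directly. So $\chi_v^2\le Ct_v$. Likewise $\chi_r^2\le Ct_r$ if $t_r$ is small. At most $C(D+\nu)$ vertices with $\chi_v\ne0$ fail these conditions.
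\end{proof}

\subsection{Comparing Topologies}

\begin{lemma}[Common Forest]\label{lem:top}
There are an identification of the hidden vertices and a common forest with $\nu\le CD$.
\end{lemma}

\begin{proof}
Assume $T\ne T'$. Contract common cherries until none remains. We call the leaves of the two reduced trees \emph{tips}. There are at least four, and each is the root of a subtree shared by $T$ and $T'$. Distances below are graph distances in the reduced trees.

\emph{Step 1: the forest.} A tip $a$ is \emph{settled} if, for $j=2$ and $j=3$, the set of tips at distance $j$ from $a$ is the same in both trees. Let $U$ be the set of unsettled tips. A tip in a cherry of either tree is unsettled. In each reduced tree, the number of hidden vertices with no adjacent tip is the number of cherries minus two. So it is at most $|U|/2$.

For a settled tip $a$, identify its neighbors in the two trees, and call this vertex $p(a)$. Identify the remaining hidden vertices of the reduced trees arbitrarily; there are at most $3|U|/2$ of them. Let $F$ consist of the shared subtrees, the edges $a\,p(a)$ for settled $a$, and the edges $p(a)p(b)$ for settled $a,b$ at distance $3$. A component of $F$ is a shared subtree, or a path with a shared subtree attached at each vertex. So $F$ is a common forest. Every other edge meets an arbitrarily identified vertex, so $\nu\le5|U|$.

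\emph{Step 2: many local conflicts.} A tip $a$ is \emph{shallow} in a tree if, for every vertex $w$ at distance $4$ from $a$, the subtree beyond $w$ has a tip within distance $16$ of $w$. Suppose this fails for $(a,w)$. Then the $64$ vertices $z$ at distance $6$ beyond $w$ have no adjacent tip. All tips beyond $w$ are at distance at least $11$ from such a $z$. So every tip at distance $10$ from $z$ is reached through $w$, and there are at most $8$ of these. By double counting, each tree has at most $\frac8{64}\cdot\frac{|U|}2$ tips that are not shallow.

Let $A(a)$ be the set of tips within distance $20$ of $a$ in either tree. If $a$ is shallow in a tree, restricting that tree to $A(a)$ suppresses no vertex within distance $3$ of $a$. So if $a\in U$ is shallow in both trees, their restrictions to $A(a)$ differ. The sets $A(a)$ have bounded size and bounded overlap. We can thus choose $J\ge c|U|$ disjoint sets $A(a)$ on which the trees differ. Call them \emph{blocks}.

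\emph{Step 3: each conflict is visible.} For a tip $b$ in a block, take the best unbiased estimators of $X_b$ from its subtree under $\theta$ and under $\theta'$. Divide each by the larger of its standard deviations in the two models, and call the results $Z_b$ and $Z_b'$. We claim that in each block some covariance of these statistics differs between the models by at least a constant $c_0$.

Suppose not, with $c_0$ small. Then all their variances are at least $1-c_0$ in both models. If $b\in A(a)$ is within distance $20$ of $a$ in $T'$, then
\[
e^{-\tau(a,b)}\ge\cov_\theta(Z_a',Z_b')\ge\cov_{\theta'}(Z_a',Z_b')-c_0\ge c .
\]
Hence $A(a)$ has bounded $\tau$-diameter. Choose four of its tips that split as $12|34$ in $T$ and as $13|24$ in $T'$. The quantity
\[
\cov(Z_1,Z_2)\cov(Z_3,Z_4)-\cov(Z_1,Z_3)\cov(Z_2,Z_4)
\]
is at least $c$ under $\theta$ and at most $0$ under $\theta'$. This is a contradiction for small $c_0$.

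\emph{Step 4: the conflicts add up.} Let $Z$ be the vector of all $p\le CJ$ statistics, with covariances $\Gamma$ and $\Gamma'$ in the two models. The trace norm dominates the sum of the trace norms of diagonal blocks, so $\|\Gamma-\Gamma'\|_1\ge c_0J$.

Fix $0<t<1$. At most $\varrho\le CD/t^2$ eigenvalues of $\Omega'\Sigma_{LL}$ differ from $1$ by more than $t$. So there is an orthogonal projection $\Pi$ on $\mathbb R^p$, of corank at most $\varrho$, with
\[
-t\,\Pi\Gamma'\Pi\preceq\Pi(\Gamma-\Gamma')\Pi\preceq t\,\Pi\Gamma'\Pi .
\]
This gives $\|\Pi(\Gamma-\Gamma')\Pi\|_1\le tp$. By Cauchy--Schwarz, $\|\Gamma-\Pi\Gamma\Pi\|_1\le2(p\tr(\Pi^\perp\Gamma))^{1/2}$.

To bound the last trace, root the reduced tree of $\theta$ at a hidden vertex and fix $j\geq1$. Write $Z=Z^{(0)}+Z^{(1)}$, where each coordinate of $Z^{(1)}$ is the conditional mean given the state $j$ steps above its tip, or $0$ if there is no such state. These coordinates have variance at most $e^{-j/M}$. Coordinates of $Z^{(0)}$ have variance at most $1$, and are independent when their tips are more than $2j$ apart. So the covariance of $Z^{(0)}$ has operator norm at most some $C_j$. Hence
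\[
\tr(\Pi^\perp\Gamma)\le2C_j\varrho+2pe^{-j/M}.
\]
The same holds for $\Gamma'$. Altogether,
\[
c_0J\le tp+4\big(2C_j\varrho\, p+2p^2e^{-j/M}\big)^{1/2}.
\]
Taking $t$ small and $j$ large gives $J\le C\varrho\le CD$. Since $\nu\le CJ$, the lemma follows.
\end{proof}

\section{Constructing the Maximizer}\label{sec:construct}

\subsection{Pieces and Rotations}

A \emph{piece} is a binary subtree $P$ of $T^*$ with at least one edge. For the analysis, we regard its leaves as observed, even if they are hidden in $T^*$. This can only decrease the values of $R$, so the restriction of $\theta^*$ to $P$ lies in $\GG(M)$.

Let $\theta^P$ be the lexicographically first minimizer of $\ell$ among models in $\GG(2M)$ with topology $P$. It is a measurable function of the inner products of the leaf vectors of $P$. For a directed edge $u\to v$ of $P$, let $P_{u\to v}$ be the piece formed by the edge and its tail side. Root $T^*$ at a leaf. For each other vertex $y$, with parent $p$, put $T_y=T^*_{y\to p}$. The largest of these pieces is $T^*$.

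\begin{lemma}[Rotation]\label{lem:rot}
Let $u\to v$ be a directed edge of $T^*$. Let $A\in\mathbb R^k$ be a function of $X_v$ and the tail-side vectors $X_w$ that commutes with orthogonal maps of $\mathbb R^k$. Let $B\in\mathbb R^k$ be a function of the head-side vectors. Put
\[
A^\perp=A-\frac{\ip A{X_v}}{|X_v|^2}X_v,\qquad \zeta(A,B)=\frac{|\ip{A^\perp}B|}{|A|\,|B|},
\]
with $0/0=0$. Then $\E[\zeta^2]\le1/(k-1)$ and $\PP[\zeta>t]\le2e^{-(k-1)t^2/2}$.
\end{lemma}

\begin{proof}
Given the head side, the law of the tail side is invariant under orthogonal maps fixing $X_v$. So is the law of $A^\perp$. Its direction is thus uniform on the sphere in $X_v^\perp$, and the standard bounds for one coordinate apply.
\end{proof}

\paragraph{The event $\ecal$}
To each piece $Q=(T_y)_{u\to v}$, with $v$ hidden in $T_y$, attach the \emph{list} of vectors $X_w$ and $Y_w(\theta^Q)$, $w\in Q$. When $T_y=T^*$, add the two vectors $m^*_{u\to v}$ and $m_{u\to v}(\theta^Q)-m^*_{u\to v}$. Each of these qualifies as $A$ in Lemma~\ref{lem:rot}. Let $\ecal$ be the event that:
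\begin{itemize}
\item $|e_{\theta^*}(A,B)|\le C\eta$ whenever $A$ and $B$ are states or messages of $\theta^*$;
\item $\zeta(A,B)\le C\eta$ whenever $A$ is in the list of such a $Q$, and $B$ is a state on the head side of $u\to v$ or is in the list of a piece contained in that side.
\end{itemize}
There are polynomially many conditions. By Bernstein's inequality and Lemma~\ref{lem:rot}, $\PP[\ecal]\ge1-\delta$ for a suitable $C$. From now on we work on $\ecal$. We choose $\kappa$ last, so that $\eta$ is smaller than any constant required below.

\subsection{Approximate Critical Points}

For a model $\theta$ whose topology is a piece $P$, define
\[
\defect(\theta)=\max_{A,B\in\{X_w,Y_w:\ w\in P\}}|e_\theta(A,B)|,\qquad
\grad(\theta)^2=\sum_{(u,v)\text{ local}}E_{uv}^2 .
\]
The entries of $\Sigma$ are within $\defect(\theta)+C\eta$ of those of $\Sigma^*$. So Lemma~\ref{lem:cont} applies whenever the defect is small.

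\begin{proposition}[Growth and Perturbation]\label{prop:pert}
There is a constant $\eps_0>0$ such that, if $t=\defect(\theta)+\grad(\theta)+\eta\le\eps_0$, the following hold.
\begin{enumerate}
\item[(a)] For every $\theta'\in\GG(2M)$ with the same leaves, of any topology,
\[
\ell(\theta')-\ell(\theta)\ge\tfrac12D(\theta\|\theta')-C\grad(\theta)\sqrt{D(\theta\|\theta')}.
\]
\item[(b)] The model $\theta^P$ is critical and $\defect(\theta^P)\le Ct$. After its hidden vertices are rescaled by factors $1+O(t)$, its precision matrix is within $C\grad(\theta)$ of $\Lambda$ in Frobenius norm.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\theta'$ in the form given by Proposition~\ref{prop:stab}, and use \eqref{eq:ell}. Pairs that are local in $P$ contribute at most $\grad(\theta)\|\Delta\|_F$ to $|\tr(\Delta E)|$. Every other nonzero entry of $\Delta$ has size at least $c$, so these entries contribute at most $C\defect(\theta)\|\Delta\|_F^2$. By \eqref{eq:l1}, the last term of \eqref{eq:ell} obeys the same bound. Since $\|\Delta\|_F^2\le CD(\theta\|\theta')$, claim (a) follows for small $\eps_0$.

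(b) Take $\theta'$ to be the rescaled $\theta^P$. Then $\ell(\theta')\le\ell(\theta)$, so (a) gives $D(\theta\|\theta')\le C\grad(\theta)^2$. By Proposition~\ref{prop:stab}, $\|\Delta\|_F$ and the entries of $\Sigma'-\Sigma$ are $O(\grad(\theta))$. So is each $|Y'_u-Y_u|$, by \eqref{eq:Y} and \eqref{eq:l1}. So are the entries of $G'-G=-G'\Delta G$. Since
\[
\cov_\theta(X_u,Y_v)=\cov_\theta(Y_u,Y_v)=\Sigma_{uv}-G_{uv},
\]
we get $\defect(\theta')\le Ct$. The hidden scales of $\theta'$ are therefore $1+O(t)$, and normalizing changes the defect by $O(t)$. By Lemma~\ref{lem:cont}, $\theta^P$ is an interior minimizer, so it is critical.
\end{proof}

Let $\theta$ be a bounded model on $P$, and let $v$ be hidden. Let $\theta_1,\theta_2,\theta_3$ be its restrictions to the three pieces $P_{u\to v}$. Put $Y^v_w=\E_\theta[X_w\mid X_L,X_v]$. This is the posterior mean of $X_w$ within the piece that contains $w$.

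\begin{lemma}[Cutting and Gluing]\label{lem:glue}
\leavevmode
\begin{enumerate}
\item[(a)] If $\theta$ is critical, then $\defect(\theta_i)+\grad(\theta_i)\le C\defect(\theta)$.
\item[(b)] If all $\theta_i$ are critical and $|e_\theta|\le t$ on all pairs from $\{X_w,Y_w^v:w\in P\}$, then $\defect(\theta)+\grad(\theta)\le Ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_w=G_{wv}/G_{vv}$ and $Z=X_v-Y_v$. Then $Y^v_w=Y_w+h_wZ$, and applying row $v$ of $\Lambda$ gives $Z=G_{vv}(\Lambda Y^v)_v$. So each of the families $\{X_w,Y_w\}$ and $\{X_w,Y^v_w\}$ consists of combinations of the other with bounded $\ell^1$ norm. This bounds the defects. It also shows that
\[
|e_\theta(Y_w^v,Y_z^v)-e_\theta(Y_w,Y_z)|\le C(h_w+h_z)\,t,
\]
with $t=\defect(\theta)$ in case (a). On a local pair, one of the two terms on the left vanishes by hypothesis. Sum the squares, using $\|h\|_2\le C$ from Lemma~\ref{lem:green}.
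\end{proof}

\subsection{Removing the Accumulated Error}

Each gluing step multiplies our bound on the defect by a constant. The next proposition resets it.

\begin{proposition}[Self-Correction]\label{prop:self}
There are constants $\eps_1,C_1>0$ such that, for $P=T_y$, if $\theta^P$ is critical and $\defect(\theta^P)\le\eps_1$, then $\defect(\theta^P)\le C_1\eta$.
\end{proposition}

\begin{proof}
If $P$ is one edge, a critical model has defect $0$. Otherwise write $\theta=\theta^P$.

\emph{Step 1: the noise is nearly orthogonal to the head side.} Let $u\to v$ have a hidden head, and put $Q=P_{u\to v}$. By Lemma~\ref{lem:glue}(a) and Proposition~\ref{prop:pert}(b), $\theta^Q$ has small defect. Also, some bounded rescaling $\tilde\theta$ of $\theta^Q$ satisfies $\|\Delta\|_F\le C\defect(\theta)$, where $\Delta=\Lambda(\theta|_Q)-\tilde\Lambda$. Let $G^Q$ be the posterior covariance of $\theta|_Q$. By \eqref{eq:beta} and \eqref{eq:Y},
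\begin{equation}\label{eq:rep}
\mu\,m_{u\to v}=\tilde Y_u-\beta X_v-(G^Q\Delta\tilde Y)_u .
\end{equation}
By \eqref{eq:l1}, $m_{u\to v}$ is a combination, with bounded $\ell^1$ norm, of bounded vectors from the list of $Q$. Put $a=\ip{m_{u\to v}}{X_v}/|X_v|^2$. On $\ecal$ we get
\begin{equation}\label{eq:orth}
\ip{m_{u\to v}}B=a\ip{X_v}B+O(\eta).
\end{equation}
Here $B$ is any state on the head side, or any message with a hidden head whose piece lies on that side.

\emph{Step 2: there is no bias.} For the three messages into $v$, \eqref{eq:triplet} and \eqref{eq:orth} give $a_ia_j=1+O(\eta)$ for $i\ne j$. Each $m_{u\to v}$ is a bounded combination of $Y_u$ and $Y_v$, so $a_i=1+O(\eps_1)$ is positive. Hence $a_i=1+O(\eta)$, and \eqref{eq:orth} holds with $a=1$.

\emph{Step 3: the parameters are accurate.} Keep $u\to v$ as above. Applying \eqref{eq:orth} to the messages into $u$ gives $\ip{S_{u\to v}}{X_v}=\ip{X_u}{X_v}+O(\eta)$; this is trivial if $u$ is a leaf. On the other hand $S_{u\to v}=b\,m_{u\to v}$ with $b=s_u\rho_{uv}$, so the same inner product is $b+O(\eta)$. Thus $b=b^*+O(\eta)$. At a leaf, $s_x=|X_x|=s_x^*+O(\eta)$. So all weights and scales have error $O(\eta)$. So do all entries of $\Sigma$, because $je^{-j/2M}$ is bounded in $j$.

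\emph{Step 4: the defect is small.} Given vertices $w$ and $z$, let $\pi$ be the path between them, with a leaf endpoint replaced by its neighbor. Consider the states on $\pi$ and the messages into $\pi$ from outside it. On each pair of these, $e_\theta=O(\eta)$. For a message paired with itself this is \eqref{eq:triplet}, and for the other pairs it follows from Steps 2 and 3. By \eqref{eq:path} and Lemma~\ref{lem:green}, each of $X_w,Y_w,X_z,Y_z$ is a combination of these vectors with bounded $\ell^1$ norm.

Once $\eps_1$ is a small enough constant, none of the implied constants depends on $\defect(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

If $P$ is one edge, apply Proposition~\ref{prop:pert} to the restriction of $\theta^*$. It shows that $\theta^P$ is critical, and hence has defect $0$. We now prove, from the leaves up, that each $\theta^{T_v}$ is critical with defect at most $C_1\eta$.

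Let $v$ be hidden. Cutting $T_v$ at $v$ leaves the pieces of its two children and one edge. Their three minimizers are critical, with defect at most $C_1\eta$. By \eqref{eq:triplet}, they all give $v$ the scale $|X_v|$. So they are the restrictions of one model $\theta$ on $T_v$, which is bounded by Lemma~\ref{lem:cont}.

Let $A,B\in\{X_w,Y_w^v\}$ come from different pieces. Then
\[
\ip AB=\frac{\ip A{X_v}\ip{X_v}B}{|X_v|^2}+O(\eta),\qquad
\cov_\theta(A,B)=\frac{\cov_\theta(A,X_v)\cov_\theta(X_v,B)}{|X_v|^2}.
\]
So Lemma~\ref{lem:glue}(b) applies with $t=C(1+C_1)\eta$. By Proposition~\ref{prop:pert}(b), $\theta^{T_v}$ is critical with defect at most $C(1+C_1)\eta$. This is less than $\eps_1$ for large $\kappa$. Proposition~\ref{prop:self} then lowers the bound to $C_1\eta$, which closes the induction.

In particular, $\theta^{T^*}$ is critical with defect $O(\eta)$. Proposition~\ref{prop:pert}(a) gives
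\[
\ell(\theta')-\ell(\theta^{T^*})\ge\tfrac12D(\theta^{T^*}\|\theta')\qquad\text{for all }\theta'\in\GG(2M).
\]
By Proposition~\ref{prop:stab}, the right side vanishes only for equivalent models. Hence $\hat\theta=\theta^{T^*}$, which is (i). The bound on the defect gives (ii). \qed

\section{Hidden States and Efficiency}\label{sec:eff}

\subsection{Errors in the Messages}

For a directed edge $u\to v$ of $T^*$ with a hidden head, write
\[
d=\hat m_{u\to v}-m^*_{u\to v}=\alpha X_v+d^\perp,\qquad \ip{d^\perp}{X_v}=0 .
\]
Step 2 of Proposition~\ref{prop:self} shows that $\alpha=O(\eta)$. Two such edges are \emph{facing} if the piece of each lies on the head side of the other.

\begin{lemma}[Second-Order Orthogonality]\label{lem:second}
For facing edges $1$ and $2$, with heads $v_1$ and $v_2$, there is a random variable $\zeta_{12}$ with $\E[\zeta_{12}^2]\le C/k$ such that, on $\ecal$, we have $\zeta_{12}\le C\eta$ and
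\begin{align*}
|\ip{d_1^\perp}{m_2^*}|+|\ip{d_1^\perp}{X_{v_2}}|&\le C\zeta_{12}(|d_1|+\eta),\\
|\ip{d_1^\perp}{d_2}|&\le C\zeta_{12}(|d_1|+\eta)(|d_2|+\eta).
\end{align*}
\end{lemma}

\begin{proof}
Use \eqref{eq:rep} with $\theta=\hat\theta$ and $Q=T^*_{u\to v}$. Now $\|\Delta\|_F=O(\eta)$. By Proposition~\ref{prop:pert}(b), the models $\hat\theta|_Q$, $\tilde\theta$ and $\theta^Q$ are all within $O(\eta)$ of the truth. By Lemma~\ref{lem:cont}, their coefficients $\beta$ and $\mu$ agree up to $O(\eta)$. Since $Y_v(\theta^Q)=X_v$, we obtain
\[
d=\tilde d+\sum_{w\in Q}x_wY_w(\theta^Q),\qquad \tilde d=m_{u\to v}(\theta^Q)-m^*_{u\to v},
\]
with
\[
|x_w|\le C\eta\,\mathbf 1\{w\in\{u,v\}\}+C\sum_z\bar G_{uz}|\Delta_{zw}| .
\]
Here $\bar G$ is the deterministic matrix of Lemma~\ref{lem:cont} for $Q$. Define deterministic weights
\[
q_w=\mathbf 1\{w\in\{u,v\}\}+\sum_{z:\,(z,w)\text{ local}}\bar G_{uz}^2 .
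\]
Then $\sum_wq_w\le C$ and $\sum_wx_w^2/q_w\le C\eta^2$. In particular $|\tilde d|\le|d|+C\eta$.

Give $Y_w(\theta^Q)$ the weight $q_w$, and give $\tilde d$ and $m^*_{u\to v}$ the weight $1$. Put
\[
\zeta_{12}^2=\sum_{A,B}q_Aq_B\,\zeta(A,B)^2,
\]
where $A$ and $B$ range over these vectors for edges $1$ and $2$ respectively. The bounds on $\zeta_{12}$ follow from Lemma~\ref{lem:rot} and the definition of $\ecal$. The two inequalities follow from Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Here and in the next subsection, coefficients without a hat are those of $\theta^*$. Let $x$ be the maximum of $|d|/\sqrt N$ over directed edges with a hidden head. If the tail $u$ is a leaf, then $|d|=O(\eta)$. Otherwise, by \eqref{eq:rec} and Lemma~\ref{lem:cont},
\[
|d|\le b^{-1}|w_1d_1+w_2d_2|+C\eta .
\]
Lemma~\ref{lem:second} gives $|\ip{d_1}{d_2}|\le C\eta^2+C\eta x^2$. Also
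\[
w_1^2|d_1|^2+w_2^2|d_2|^2\le x^2(w_1^2N_1+w_2^2N_2)=x^2R .
\]
Since $R/(b^2N)=R/(R+\sigma^2)\le1-c$, it follows that
\[
x\le(1-c)x+C\sqrt\eta\,x+C\eta .
\]
Hence $x=O(\eta)$, that is,
\begin{equation}\label{eq:d}
|d|\le C\eta\qquad\text{on every directed edge with a hidden head.}
\end{equation}
Now apply \eqref{eq:path} with $\pi=\{v\}$. By Lemma~\ref{lem:cont}, its coefficients and the posterior variance $G_{vv}$ have error $O(\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

\paragraph{Expansion at an internal edge}
Let $e=uv$ have two hidden endpoints, and put $\rho=\rho_e^*$. Let $m_1,m_2$ be the true messages into $u$ along its other edges, and $m_3,m_4$ those into $v$. Put $S=w_1m_1+w_2m_2$ and $S'=w_3m_3+w_4m_4$. Define
\begin{equation}\label{eq:psi}
\psi_e=\frac{m_1m_2+m_3m_4}2+\frac{SS'}\rho-\frac{(m_1+m_2)S'+(m_3+m_4)S}{2\rho}.
\end{equation}
We check below that this is the efficient influence function.

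Let $\zeta$ be the sum of the $\zeta_{ij}$ and of all $|e_{\theta^*}(A,B)|$ with $A,B\in\{m_1,\dots,m_4,X_u,X_v\}$. Then $\E[\zeta^2]\le C/k$, and $\zeta\le C\eta$ on $\ecal$. We write $\approx$ for equality up to $O(\eta\zeta)$.

For $i\ne j$, let $C_{ij}=\cov_{\theta^*}(m_i,m_j)$, which is $1$ or $\rho$. Let $\eps_{ij}=\ip{m_i}{m_j}/C_{ij}-1=O(\zeta)$, and put $\lambda_i=1+\alpha_i$. By Lemma~\ref{lem:second} and \eqref{eq:d}, we have $\ip{d_i}{m_j}\approx\alpha_iC_{ij}$ and $\ip{d_i}{d_j}\approx\alpha_i\alpha_jC_{ij}$. Therefore
\begin{equation}\label{eq:cross}
\ip{\hat m_i}{\hat m_j}\approx C_{ij}\lambda_i\lambda_j(1+\eps_{ij}).
\end{equation}

Now let $i\in\{1,2\}$ and $j\in\{3,4\}$. The equations \eqref{eq:triplet} at $u$ and $v$ read
\[
\ip{\hat m_1}{\hat m_2}=\ip{\hat m_3}{\hat m_4}=1,\qquad
\ip{\hat m_i}{\hat S'}=\ip{\hat S}{\hat m_j}=\ip{\hat S}{\hat S'}=\hat\rho .
\]
Put $t=\log(\hat\rho/\rho)$, $\bar\lambda=\sum_i\hat w_i\lambda_i$ and $\bar\lambda'=\sum_j\hat w_j\lambda_j$. A dot in an index of $\eps$ denotes the average with the true weights $w$. Substitute \eqref{eq:cross} and take logarithms, using $\hat w_i\lambda_i/\bar\lambda=w_i+O(\eta)$ and its analogue for $j$. We get
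\begin{gather*}
\log(\lambda_1\lambda_2)\approx-\eps_{12},\qquad \log(\lambda_3\lambda_4)\approx-\eps_{34},\\
t\approx\log(\lambda_i\bar\lambda')+\eps_{i\cdot},\qquad
t\approx\log(\bar\lambda\lambda_j)+\eps_{\cdot j},\qquad
t\approx\log(\bar\lambda\bar\lambda')+\eps_{\cdot\cdot}.
\end{gather*}
In the second line, take half the sum of the first relation over $i$, add half the sum of the second over $j$, and subtract the third. With the first line, all the $\lambda$'s disappear:
\[
t\approx\tfrac12(\eps_{1\cdot}+\eps_{2\cdot}+\eps_{\cdot3}+\eps_{\cdot4}-\eps_{12}-\eps_{34})-\eps_{\cdot\cdot}.
\]
Since $t=\tau^*_e-\hat\tau_e$, this says that on $\ecal$
\begin{equation}\label{eq:lin}
\Big|\hat\tau_e-\tau_e^*-\frac1k\sum_{l=1}^k\psi_e(X_L^l)\Big|\le C\eta\zeta .
\end{equation}

\paragraph{Expansion at a leaf edge}
Let $e=xv$ with $x$ a leaf. Let $m_1=X_x/(s_x^*\rho)$, $m_2$ and $m_3$ be the true messages into $v$. Define $\zeta$ as before, and put
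\begin{equation}\label{eq:psileaf}
\psi_e=\tfrac12\big((X_x/s_x^*)^2-m_1m_2-m_1m_3+m_2m_3\big).
\end{equation}
By \eqref{eq:triplet} and \eqref{eq:cross}, $\log\lambda_1\approx-\frac12(\eps_{12}+\eps_{13}-\eps_{23})$. Since $\hat m_1$ is a multiple of $m_1$, we have $\lambda_1\approx s_x^*\rho/(\hat s_x\hat\rho)$. Finally, $\hat s_x=|X_x|$ gives $\log(\hat s_x/s_x^*)\approx\frac12(|X_x/s_x^*|^2-1)$. Together these yield \eqref{eq:lin} again. The uniform remainder bound in the theorem follows from $\zeta\le C\eta$.

\paragraph{Identifying $\psi_e$}
In both cases $\psi_e$ has mean zero. By Lemma~\ref{lem:triplet}, it is a combination of local products, so it lies in the span of the scores at $\theta^*$.

Keep the linear forms $m_i$ fixed, and let the normalized model $\theta$ vary on $T^*$. Under $\theta$, the conditional mean of $m_i$ given the state at its head is that state times some factor $a_i(\theta)$, with $a_i(\theta^*)=1$. For an internal edge, put $\bar a=w_1a_1+w_2a_2$ and $\bar a'=w_3a_3+w_4a_4$. Then
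\[
\E_\theta[\psi_e]=\frac{a_1a_2+a_3a_4}2+e^{\tau_e^*-\tau_e}\Big(\bar a\bar a'-\frac{(a_1+a_2)\bar a'+(a_3+a_4)\bar a}2\Big).
\]
At $\theta^*$, the partial derivative in each $a_i$ is $0$, and that in $\tau_e$ is $1$. For a leaf edge, the differential of $\E_\theta[\psi_e]$ is $\mathrm d\log s_x-\mathrm da_1$. This is again $\mathrm d\tau_e$, because $a_1=s_x\rho_e/(s_x^*\rho_e^*)$.

So the covariance of $\psi_e$ with the score vector is the coordinate vector of $\tau_e$. Likewise, the covariance of $X_x^2/(2s_x^*)$ with the score is the coordinate vector of $s_x$. Hence the scores are linearly independent and $I$ is invertible. Since $\psi_e$ lies in their span, it is coordinate $e$ of $I^{-1}$ times the score, and $\var\psi_e=V_e$.

The formulas for $\psi_e$ give $V_e\le C$. Also $V_e\ge1/I_{ee}\ge c$, since $I_{ee}$ is at most the information on $\tau_e$ when all vertices are observed.

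\paragraph{Normal approximation}
Take $\delta=1/k$. We may assume $k\ge\kappa\log(nk)$, since otherwise the bound is trivial. By \eqref{eq:lin} and Chebyshev's inequality, $\sqrt k$ times the remainder exceeds $\eta^{2/3}$ with probability at most $C\eta^{2/3}+\delta$. The variable $\psi_e$ has a bounded third absolute moment. The Berry--Esseen theorem thus gives a total error of
\[
O(k^{-1/2}+\eta^{2/3}+\delta)=O(\eta^{2/3}).
\]
Finally, $V_e$ is a smooth function of $\rho_e$ and at most four of the $N$'s. By Lemma~\ref{lem:cont}, its value at $\hat\theta$ is $V_e(1+O(\eta))$ on $\ecal$. This changes the error by $O(\eta)$. \qed

\section{Likelihood Landscape}\label{sec:em}

We prove Theorem~\ref{thm:em}. Let $\theta'\in\GG(2M)$ have topology $T^*$. Use the rooted notation of Section~\ref{sec:stab} for the pair $(\hat\theta,\theta')$, and let $\Delta$ be the difference of precision matrices from Lemma~\ref{lem:local}. By that lemma and Lemma~\ref{lem:compare},
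\begin{equation}\label{eq:gap}
\|\Delta\|_F^2\le C\,\Xi,\qquad \ell(\theta')-\ell(\hat\theta)\le C\,\Xi .
\end{equation}
It suffices to show that an EM step gains at least $c\,\Xi$.

\paragraph{The gain of a step}
For $y$ with parent $p$, let $\xi_y=(X_y-b'_yX_p)/\sigma'_y$, and let $\xi_r=X_r/s_r'$. Let $\bar\xi_y$ be the posterior mean of $\xi_y$ under $\theta'$, and write $e'=e_{\theta'}$. The M-step regresses each vertex on its parent, using the posterior second moments. The basic EM inequality~\cite{DLR} bounds the gain in likelihood below by the gain in expected complete likelihood. Thus
\[
\ell(\theta')-\ell(\theta'_+)\ge\sum_y\gamma_y,\qquad \gamma_y=\tfrac12\big(q_y-1-\log(q_y-h_y^2)\big),
\]
where
\[
q_y=1+e'(\bar\xi_y,\bar\xi_y),\qquad h_y=\frac{e'(\bar\xi_y,Y_p')}{(|Y_p'|^2+G'_{pp})^{1/2}},\qquad h_r=0 .
\]
If $\gamma_y$ is small, then $q_y-1$ and $h_y$ are $O(\sqrt{\gamma_y})$. By \eqref{eq:beta} and $\beta+\mu=b$, we have
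\[
\bar\xi_y=\frac{\mu}{\sigma}\,(m_{y\to p}-Y_p'),\qquad S_y-Y_y'=\beta\,(m_{y\to p}-Y_p'),
\]
with messages and coefficients from $\theta'$.

\paragraph{From gains to discrepancies}
On linear forms in the leaves, $e'-\bar e=e_{\hat\theta}$. The residual matrix of $\hat\theta$ vanishes on local pairs and is $O(\eta)$ elsewhere. By \eqref{eq:Y},
\[
|e_{\hat\theta}(Y_u',Y_w')|\le C\eta(\varphi_u+\varphi_w+\varphi_u\varphi_w)\qquad\text{for local }(u,w).
\]
Fix a hidden $v$ and set
\[
t_v=\sum_{u:\,(u,v)\text{ local}}\big(\sqrt{\gamma_u}+\eta\varphi_u+\eta\varphi_u^2\big).
\]
Let $m_0$ be the message into $v$ from its parent, and $m_1,m_2$ those from its children. By Lemma~\ref{lem:triplet}, $e'-\bar e=O(t_v)$ on these messages.

Suppose that $t_v$ is small, and put $U_i=m_i-Y_v'$. The bounds on $q$ at $v$ and at its children give $\bar e(U,U)=O(t_v)$ for $U=U_1$, for $U=U_2$, and for $U=S_v-Y_v'=w_1U_1+w_2U_2$. So $\bar e(U_i,U_j)=O(t_v)$ for all $i,j$. In particular, $U_1$ and $K_v=U_1-U_2$ have bounded variance under $\hat\theta$. By \eqref{eq:varbound}, so do $m_1$ and $Y'_v$, and hence $|Y_v'|\le C$. The bounds on $h$ at the children now give $\bar e(U_i,Y_v')=O(t_v)$.

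Each of $K_v$, $S_v$ and $m_0$ is a bounded combination of $U_1,U_2,Y_v'$. So $\bar e(K_v,\cdot)=O(t_v)$ on all three. It remains to pass from $m_0$ to $S_{\bar v}$. For either of these two forms $B$, the Markov property gives
\[
\bar e(K_v,B)=\cov_{\hat\theta}(K_v,X_v)\cov_{\hat\theta}(X_v,B).
\]
Since $m_0-cS_{\bar v}$ is a nonnegative combination of leaves, $|\bar e(K_v,S_{\bar v})|\le C|\bar e(K_v,m_0)|$. We conclude that $\chi_v\le Ct_v$. At the root, the bounds on $q_r$, $q_o$ and $h_o$ give $\chi_r\le Ct_r$ when $t_r$ is small.

\paragraph{Conclusion}
Use $\min(1,\eta^2\varphi^4)\le\eta\varphi^2$ together with \eqref{eq:l1} and \eqref{eq:gap}. This gives
\[
\Xi\le C\sum_v\min(1,t_v^2)\le C\sum_y\gamma_y+C\eta\,\Xi .
\]
For large $\kappa$ we obtain $\Xi\le C\sum_y\gamma_y$, which proves the inequality for the EM step. If $\theta'$ is critical, all $\gamma_y$ vanish. Then $\Xi=0$ and $\Delta=0$, so $\theta'=\hat\theta$. \qed

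\section{Concluding remarks}

For Gaussian trees in the KS regime, the bias correction of~\cite{MRS} is already contained in the likelihood equations, and it needs no fresh samples. Three questions remain.
\begin{itemize}
\item Does Theorem~\ref{thm:eff} hold for discrete reversible models? Permutations of the samples could take the place of rotations, but we know no analogue of Lemma~\ref{lem:compare}.
\item Must the leaf variances be fitted when they are known? If they are held fixed, the triplet equations are no longer exact.
\item Theorem~\ref{thm:main}(iii) concerns the samples used in the fit. A new sample can be handled by including it and refitting. Is the same accuracy attained without refitting when $k=\kappa\log n$?
\end{itemize}

\end{document}
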